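\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\vskip0.1in\noindent\textbf{#1}\ }
\newcommand{\done}{\ \ $\blacksquare$}

\begin{document}

\begin{center}
{\Large\textbf{Sharp finite-sample corrections to the upper bound\\[4pt] for the fourth central moment}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract.} Sharma, Kumar, Saini and Kapoor bounded the fourth central moment on an interval $[m,M]$ in terms of the first three moments. For $n$ real numbers, not all at the endpoints, we lower their bound by a closed-form term. This term is within a factor $18$ of the largest possible correction, for every $n$ and all feasible moments. We also give an exact formula for the largest correction and show that it is at most $27(M-m)^4/(256n)$, with the best constant. The formula and the sharp constant extend to moments of every order. Applications to the spread of a matrix with real eigenvalues and to the span of a real-rooted polynomial are given.

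\head{AMS classification} 60E15, 44A60, 15A42, 12D10

\section{Introduction}

Let $x_1,\dots,x_n$ lie in an interval $[m,M]$ of length $R=M-m>0$. Their mean and central moments are
\begin{equation}
\bar x=\frac1n\sum_{i=1}^n x_i,\qquad m_k=\frac1n\sum_{i=1}^n(x_i-\bar x)^k. \tag{1.1}
\end{equation}
We write $\mu_k$ for the central moments of a random variable. By the inequality of Bhatia and Davis \cite{BD},
\begin{equation}
\lambda:=(\bar x-m)(M-\bar x)-m_2\ge0, \tag{1.2}
\end{equation}
and $\lambda=0$ only when all the $x_i$ are endpoints. The main result of Sharma, Kumar, Saini and Kapoor \cite[Theorem 2.2]{SKSK} is that, for $\lambda>0$,
\begin{equation}
m_4\le U:=(\bar x-m)(M-\bar x)m_2+(m+M-2\bar x)m_3-\frac{\bigl(m_3-(m+M-2\bar x)m_2\bigr)^2}{\lambda}. \tag{1.3}
\end{equation}
They prove this for every random variable in $[m,M]$, and in that generality it is optimal. Indeed, put
\begin{equation}
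\begin{gathered}
c=\bar x+\frac{(m+M-2\bar x)m_2-m_3}{\lambda},\\
p=\frac{m_2+(M-\bar x)(c-\bar x)}{R(c-m)},\qquad q=\frac{m_2+(\bar x-m)(\bar x-c)}{R(M-c)}.
\end{gathered} \tag{1.4}
\end{equation}
The distribution with masses $p,\,1-p-q,\,q$ at $m,\,c,\,M$ has the given first three moments and has $\mu_4=U$. It is the upper principal representation of Markov and Krein; see \cite{KS}. In applications to traces and to roots of polynomials, however, all masses are multiples of $1/n$, and this distribution is usually not available.

Several known inequalities make use of $n$. Let $\{t\}$ be the fractional part of $t$ and let $\psi(t)=\{t\}(1-\{t\})$. The sharp form of (1.2) for $n$ numbers is
\begin{equation}
m_2\le(\bar x-m)(M-\bar x)-\frac{R^2}{n}\,\psi\Bigl(\frac{n(\bar x-m)}{R}\Bigr); \tag{1.5}
\end{equation}
see Ellis \cite{E}. For the fourth moment, Sharma and Bhandari \cite{SB} give a bound in terms of $n,m_2,m_3$ that does not involve the interval. Sharma, Kumar, Saini and Devi \cite{SKSD} bound $m_4$ and $m_4+3m_2^2$ in terms of $n$ and $R$.

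Much is also known about the shape of the lists that make a power sum extremal when the lower ones are fixed: single and repeated values alternate. See Ursell \cite{U} and Acevedo et al.\ \cite{ABDR} for the half-line, and Arnold \cite{A}, Meguerditchian \cite{Me}, and Lien and Schabert \cite{LS} for the line. On an interval the same question arises for admissible exact designs, studied by Constantine, Lim and Studden \cite{CLS}. Bik, Czapli\'nski and Wageringel \cite{BCW} describe the possible first three power sums of $n$ numbers in an interval, in connection with a problem of Rubinstein and Sarnak. We claim no novelty for the alternating shape. Our subject is the term that can be subtracted from (1.3) and from its analogues of higher order.

Let $U_{4,n}$ be the largest fourth central moment of $n$ numbers in $[m,M]$ with the same $\bar x,m_2,m_3$ as the $x_i$. Put
\begin{equation}
\delta=R^2\max\left\{\frac{(c-m)^3}{2R+c-m}\,\psi(np),\ \frac{(M-c)^3}{2R+M-c}\,\psi(nq)\right\}. \tag{1.6}
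\end{equation}
We prove that, whenever $\lambda>0$,
\begin{equation}
U-\frac{18\,\delta}{n}\le U_{4,n}\le U-\frac{\delta}{n} \tag{1.7}
\end{equation}
(Theorems 2.1 and 2.6). We do not claim that $18$ is optimal. Next, the classical upper and lower bounds of every order admit a periodic remainder (Theorem 2.2), and with it they become exact for each $n$ (Theorem 2.3). This gives a formula for $U_{4,n}$ (Corollary 2.4) and characterizes the power sums of $n$ numbers in an interval, up to any order (Corollary 2.5). We find the sharp uniform bound for the correction (Theorem 2.7) and, for fixed nondegenerate moments, its value up to $O(n^{-2})$ (Theorem 2.8). Matrices and polynomials are treated in Theorems 3.1 and 4.1.

Two of the ideas used are borrowed. The counting of sign changes comes from the theory of Chebyshev systems \cite{KS}. Keeping the integrality of multiplicities while dropping their nonnegativity follows Gomory's group relaxation in integer programming \cite{G}.

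\section{Main results}

A \emph{list} is a finite sequence of points of $[m,M]$, taken up to order. For a function $f$ and a list $x$ we write $f[x]=\sum_i f(x_i)$.

Suppose $\lambda>0$. The weights $(x_i-m)(M-x_i)$ add up to $n\lambda$, and $c$ is the mean of the $x_i$ with these weights. Hence $m<c<M$, and expansion gives, for every real $\gamma$,
\begin{equation}
\frac1n\sum_{i=1}^n(x_i-m)(M-x_i)(x_i-\gamma)^2=U-m_4+\lambda(\gamma-c)^2. \tag{2.1}
\end{equation}
The proof of (1.3) in \cite{SKSK} uses that the left side is nonnegative. We shall bound it from below more precisely.

\head{Theorem 2.1.} If $x_1,\dots,x_n\in[m,M]$ and $\lambda>0$, then
\begin{equation}
m_4\le U-\frac{\delta}{n}. \tag{2.2}
\end{equation}

\head{Proof.} By an affine change of variable take $[m,M]=[0,1]$. Put
\begin{equation}
w(t)=t(1-t)(t-c)^2,\qquad h(t)=(1-t)(1-t/c)^2, \tag{2.3}
\end{equation}
so that $w(t)=c^2t\,h(t)$. We have $c^2h(t)=t(1-t)(t-c)+c(1-t)(c-t)$, and the first term sums to zero over the $x_i$. This and its mirror image give
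\begin{equation}
np=h[x],\qquad nq=\frac1{(1-c)^2}\sum_{i=1}^n x_i(x_i-c)^2. \tag{2.4}
\end{equation}
For $0\le t\le c$ the three factors of $h$ lie in $[0,1]$, so
\begin{equation}
0\le 1-h(t)\le(1+2/c)\,t. \tag{2.5}
\end{equation}
Thus $\psi(h(t))\le(1+2/c)\,t\,h(t)$ on $[0,c]$. The same holds on $[c,1]$, where $\psi(h)\le h$ and $(1+2/c)t\ge1$.

The function $\psi$ is subadditive: for $a,b\in[0,1)$, the difference $\psi(a)+\psi(b)-\psi(a+b)$ equals $2ab$ or $2(1-a)(1-b)$. Therefore
\[
\psi(np)\le\sum_{i=1}^n\psi(h(x_i))\le\frac{2+c}{c^3}\,w[x]=\frac{2+c}{c^3}\,n(U-m_4),
\]
by (2.1). The reflection $t\mapsto1-t$ gives the corresponding bound for $\psi(nq)$, and (2.2) follows.\done

The term $\delta$ cannot be multiplied by a constant greater than $1$, for any $n\ge2$. To see this, take one number equal to $\varepsilon$ and $n-1$ numbers equal to $\gamma\in(0,1)$. Up to $O(\varepsilon^2)$ we have $n(U-m_4)=\gamma^2\varepsilon$ and $np=1-(1+2/\gamma)\varepsilon$. So $n(U-m_4)/\delta\to1$ as $\varepsilon\to0$.

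\head{Remark.} There is a version for every random variable $X$ in $[m,M]$ with $\lambda>0$, where $\lambda,U,c,p$ are now formed from the moments of $X$:
\begin{equation}
\mu_4\le U-\frac{R(c-m)^3}{5}\,\Bigl|\,p-\Pr\Bigl(X<m+\frac{c-m}{5}\Bigr)\Bigr|. \tag{2.6}
\end{equation}
On $[0,1]$ put $z=t/c$. If $z\ge1/5$, then $h\le5zh$. If $z<1/5$, then $1/h\le(1-z)^{-3}\le1+5z$ by convexity, so $0\le1-h\le5zh$. Since $zh=w/c^3$, taking expectations gives (2.6). If $X$ takes unknown values with known probabilities $p_1,\dots,p_n$, the last factor is at least the distance from $p$ to the nearest subset sum of the $p_i$.

\vskip0.1in
We turn to the exact remainder, for moments of any order $k\ge1$. Choose $E\subseteq\{m,M\}$ and $d\ge0$ with $|E|+2d=k$. For each $k$ there are two choices, and exactly one of them contains $M$. A \emph{node system} $\Gamma$ of order $k$ and type $E$ consists of the points of $E$, called simple nodes, and $d$ distinct points of $[m,M]\setminus E$, called double nodes. Write all the nodes as $\gamma_0<\dots<\gamma_r$. Then $r+1=d+|E|$ and $d+r=k-1$. The intervals $(\gamma_{j-1},\gamma_j)$ are the \emph{gaps}.

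Let $Q$ be the monic polynomial of degree $d$ vanishing at the double nodes, and put
\begin{equation}
w(t)=Q(t)^2\prod_{e\in E}|t-e|,\qquad m\le t\le M. \tag{2.7}
\end{equation}
On $[m,M]$ this is a nonnegative polynomial of degree $k$. Its leading coefficient $\eta$ is $-1$ if $M\in E$ and $+1$ otherwise. Accordingly, $w[x]\ge0$ is a classical upper or lower bound for the $k$th moment.

Let $\mathcal V$ be the space of polynomials of degree less than $k$ whose derivative vanishes at the double nodes. By Hermite interpolation, exactly one member of $\mathcal V$ takes any given values at the nodes. For $1\le j\le r$, let $H_j\in\mathcal V$ equal $0$ at $\gamma_0,\dots,\gamma_{j-1}$ and $1$ at $\gamma_j,\dots,\gamma_r$. Then $1,H_1,\dots,H_r$ is a basis of $\mathcal V$. Put $H=(H_1,\dots,H_r)$. The vector $H[x]$ depends only on $n$ and the first $k-1$ moments of $x$. Congruences below are modulo $\mathbb Z^r$.

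A list is \emph{reduced} for $\Gamma$ if it lies in $[\gamma_0,\gamma_r]$ and has at most one entry, counted with multiplicity, in each gap. It may have any number of entries at the nodes.

\head{Theorem 2.2.} Let $\Gamma$ be a node system. For every $\tau\in\mathbb R^r$ there is a list $u=(u_1,\dots,u_r)$ with $u_j\in[\gamma_{j-1},\gamma_j]$ and $H[u]\equiv\tau$. The number $G(\tau)=w[u]$ does not depend on the choice of $u$. Every list $x$ satisfies
\begin{equation}
w[x]\ge G(H[x]), \tag{2.8}
\end{equation}
with equality if $x$ is reduced for $\Gamma$.

\head{Proof.} Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. For $\theta\in\mathbb R^r$ put
\[
u_j(\theta)=\gamma_{j-1}+\{\theta_j\}(\gamma_j-\gamma_{j-1}),\qquad
\Psi(\theta)=\sum_{j=1}^r\bigl(H(u_j(\theta))+\lfloor\theta_j\rfloor e_j\bigr).
\]
The map $\Psi$ is continuous, because $H(\gamma_j)-H(\gamma_{j-1})=e_j$. Also $\Psi(\theta)-\theta$ is bounded. By Brouwer's theorem, $\theta\mapsto\tau+\theta-\Psi(\theta)$ has a fixed point. There $\Psi(\theta)=\tau$, which gives the required $u$.

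Every such $u$ is reduced. All the other assertions therefore follow once we prove, for lists of any lengths, that
\begin{equation}
w[x]\ge w[y]\quad\text{whenever $y$ is reduced and }H[x]\equiv H[y]. \tag{2.9}
\end{equation}
Put $H_0=1$. The equations $b_j+\dots+b_r=H_j[x]-H_j[y]$, $0\le j\le r$, have a solution in integers $b_0,\dots,b_r$. The signed measure $\nu$ defined by
\[
\int f\,d\nu=f[x]-f[y]-\sum_{j=0}^r b_jf(\gamma_j)
\]
then annihilates $\mathcal V$, and $\Delta(t)=\nu([m,t])$ is integer valued.

If $t<t'$ lie in the same gap, then $\Delta(t')\ge\Delta(t)-1$, since $y$ is reduced. So within a gap $\Delta$ cannot pass from a positive to a negative value. Hence there is $\xi_j\in[\gamma_{j-1},\gamma_j]$ with $(t-\xi_j)\Delta(t)\ge0$ on the $j$th gap. Let
\[
\Pi(t)=Q(t)\prod_{j=1}^r(t-\xi_j),
\]
a monic polynomial of degree $k-1$. We claim that $-\eta\Pi\Delta\ge0$ on $(m,M)$ away from the nodes.

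On the $j$th gap, the number of negative factors of $\Pi$ other than $t-\xi_j$ is $2(r-j)$ if $M\in E$, and $2(r-j)+1$ otherwise. So $-\eta\Pi$ has the sign of $t-\xi_j$ there. If $m<t<\gamma_0$, then $\Delta(t)\ge0$ and $m\notin E$, so $\Pi(t)$ has the sign $(-1)^{k-1}=-\eta$. If $\gamma_r<t<M$, then $\eta=1$, $\Pi(t)>0$ and $\Delta(t)=-\nu((t,M])\le0$. This proves the claim.

Let $P$ be a primitive of $\eta k\Pi$. Then $P-w\in\mathcal V$. Since $\nu$ has total mass zero, integration by parts gives
\[
w[x]-w[y]=\int w\,d\nu=\int P\,d\nu=-\eta k\int_m^M\Pi(t)\Delta(t)\,dt\ge0,
\]
which is (2.9).\done

The function $G$ is periodic and vanishes exactly on $\mathbb Z^r$. For $k=2$ and $E=\{m,M\}$ we have $H(t)=(t-m)/R$ and $G=R^2\psi$, so (2.8) is (1.5). We next show that no further improvement is possible.

\head{Theorem 2.3.} Let $\mathcal F$ be the set of lists of length $n$ with prescribed power sums of orders $1,\dots,k-1$, and suppose that it is nonempty. Fix a type $E$ of order $k$. A list $y\in\mathcal F$ minimizes $\eta\sum y_i^k$ on $\mathcal F$ if and only if it is reduced for some node system of order $k$ and type $E$. In particular, the best of the bounds (2.8) of this type is attained in $\mathcal F$. The values of the $k$th power sum on $\mathcal F$ form an interval.

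\head{Proof.} On $\mathcal F$, both $H[x]$ and $w[x]-\eta\sum x_i^k$ are constant. So a reduced list is a minimizer, by (2.9).

Now suppose that $y\in\mathcal F$ is reduced for no such node system. Delete the entries that belong to $E$, and call the remaining list $y'$. It is nonempty. Put $t_0=m$ if $m\in E$, and $t_0=\min y'$ otherwise. For $j=1,\dots,r$, let $z_j\le t_j$ be the two smallest entries of $y'$ exceeding $t_{j-1}$.

These entries exist. Otherwise, for some $l<r$, at most one entry of $y'$ exceeds $t_l$. Take $t_0,\dots,t_l$ as nodes. Add $M$ if $M\in E$; if $M\notin E$, add the entry exceeding $t_l$, if there is one. Then add arbitrary nodes until there are $r+1$. The list $y$ is reduced for this system, a contradiction. Similarly, if $M\notin E$, some entry $z_*$ exceeds $t_r$, since otherwise $y$ is reduced for the nodes $t_0,\dots,t_r$.

Let $f(t)$ be the product $\prod_{j=1}^r(t-z_j)(t-t_j)$, multiplied by $t-t_0$ if $m\notin E$, and by $z_*-t$ if $M\notin E$. Its degree is $2r+2-|E|=k$, its leading coefficient is $-\eta$, and its zeros are $k$ entries of $y$.

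The intervals $[z_j,t_j]$ are disjoint and lie in $(m,M)$. Near the $j$th one, $f$ is $(t-z_j)(t-t_j)$ times a positive function. So for small $\varepsilon>0$ the polynomial $f-\varepsilon$ has two real zeros near each pair $z_j,t_j$. The zero $t_0$, if present, moves to the right, and the zero $z_*$, if present, moves to the left. Thus $f-\varepsilon$ has $k$ zeros in $[m,M]$.

Replace the zeros of $f$ in $y$ by those of $f-\varepsilon$. By Newton's identities the new list is in $\mathcal F$, and $\eta\sum y_i^k$ has decreased by exactly $k\varepsilon$. Hence $y$ is not a minimizer.

Finally, the set of values of $\eta\sum x_i^k$ on $\mathcal F$ is compact. We have shown that it contains a left neighbourhood of each of its points other than the least. It is therefore an interval.\done

For the fourth moment the result reads as follows.

\head{Corollary 2.4.} Let $x_1,\dots,x_n\in[m,M]$ and $\lambda>0$. For each $\gamma\in(m,M)$ there are integers $a,b$ and numbers $u\in[m,\gamma]$, $v\in[\gamma,M]$ such that
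\begin{equation}
\sum_{i=1}^n(x_i-\gamma)^j=a(m-\gamma)^j+b(M-\gamma)^j+(u-\gamma)^j+(v-\gamma)^j,\qquad j=2,3. \tag{2.10}
\end{equation}
The number
\[
g(\gamma)=(u-m)(M-u)(u-\gamma)^2+(v-m)(M-v)(v-\gamma)^2
\]
is the same for all such solutions, and
\begin{equation}
m_4\le U_{4,n}=U-\max_{m<\gamma<M}\Bigl(\frac{g(\gamma)}{n}-\lambda(\gamma-c)^2\Bigr). \tag{2.11}
\end{equation}

\head{Proof.} Take $k=4$, $E=\{m,M\}$ and the double node $\gamma$. Then $\mathcal V$ is spanned by $1$, $(t-\gamma)^2$ and $(t-\gamma)^3$. So (2.10) holds for some integers $a,b$ exactly when $H[x]\equiv H(u)+H(v)$. By Theorem 2.2 it is solvable and $g(\gamma)=G(H[x])$. By (2.1), the inequality (2.8) becomes $m_4\le U+\lambda(\gamma-c)^2-g(\gamma)/n$. By Theorem 2.3, a maximizing list gives equality for some $\gamma$.\done

For example, take $n=6$, $[m,M]=[-2,2]$, $\bar x=m_3=0$ and $m_2=2$. Then (1.3) gives $m_4\le8$ and (2.2) gives $m_4\le112/15$. For $\gamma=0$, (2.10) is solved by $a=b=1$ and $v=-u=\sqrt2$. This gives $m_4\le20/3$, which is attained by $(-2,-\sqrt2,0,0,\sqrt2,2)$.

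\head{Corollary 2.5.} Let $n\ge1$ be an integer and $s_1,\dots,s_K$ real numbers. Let $\Lambda$ be the linear functional with $\Lambda(1)=n$ and $\Lambda(t^j)=s_j$. Then $s_1,\dots,s_K$ are the first $K$ power sums of $n$ numbers in $[m,M]$ if and only if
\begin{equation}
\Lambda(w)\ge G(\Lambda(H)) \tag{2.12}
\end{equation}
for every node system of order at most $K$.

\head{Proof.} Necessity is (2.8). For sufficiency, suppose inductively that $s_1,\dots,s_{k-1}$ are realized, where $1\le k\le K$. For each of the two types of order $k$, take a minimizer $y$ and its node system from Theorem 2.3. Then $\Lambda(w)\ge G(H[y])=w[y]$, that is, $\eta s_k\ge\eta\sum y_i^k$. So $s_k$ lies between the least and the greatest $k$th power sum on $\mathcal F$, and it is attained by Theorem 2.3.\done

We now prove the first inequality in (1.7).

\head{Theorem 2.6.} Under the conditions of Theorem 2.1,
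\begin{equation}
n(U-U_{4,n})\le18\,\delta. \tag{2.13}
\end{equation}

\head{Proof.} Take $[m,M]=[0,1]$, with $w$ and $h$ as in (2.3). Let $\|t\|$ be the distance from $t$ to the nearest integer, so that $\|t\|\le2\psi(t)$. Let $y$ be a maximizing list. It has the same $c,p,q$ as $x$, and we must bound $D=w[y]$.

By Theorem 2.3, $y$ is reduced for some nodes $0,\gamma,1$. So one of the intervals $(0,c)$ and $(c,1)$ contains at most one entry. By reflection we may assume that it is $(c,1)$. Recall that $\sum y_i(1-y_i)(y_i-c)=0$. If $(c,1)$ contains no entry, then neither does $(0,c)$, and $D=0$. Otherwise let $v$ be that entry, put $\beta=1-c$, and set
\begin{equation}
L=v(1-v)(v-c)=\sum_{y_i<c}y_i(1-y_i)(c-y_i)\le\frac{\beta^2}{4}. \tag{2.14}
\end{equation}
Put $\theta=\beta^{-2}\sum_{y_i<1}y_i(y_i-c)^2$. By (2.4), $nq-\theta$ is an integer. We have $\sum_{y_i<c}y_i(c-y_i)^2\le L$ and
\[
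\beta^2-v(v-c)^2\ge v(1-v)(\beta+v-c)\ge2L.
\]
Hence
\begin{equation}
L\le\beta^2(1-\theta),\qquad \|nq\|=\min(\theta,1-\theta). \tag{2.15}
\end{equation}

\emph{Case 1: $\beta\ge1/4$.} Clearly $D\le\beta^2\theta$. Also $D\le cL+(v-c)L\le L$. By (2.15),
\[
D\le\beta^2\|nq\|\le\frac{2(2+\beta)}{\beta}\,\delta\le18\,\delta.
\]

\emph{Case 2: $\beta<1/4$.} Write $D=D_1+D_2$, where $D_1$ comes from the entries $y_i\ge c/2$. If $c/2\le y_i<c$, then (2.14) gives
\[
(\beta+c-y_i)(c-y_i)\le2L/c\le\tfrac23\beta^2,
\]
so $c-y_i\le\beta/2$ and $1-y_i\le3\beta/2$. Thus $D_1\le\frac32\beta^3\theta$, and also $D_1\le\frac12\beta L+\beta L$. By (2.15),
\begin{equation}
D_1\le\tfrac32\beta^3\|nq\|. \tag{2.16}
\end{equation}
Next put
\[
S=\sum_{y_i\ge c/2}h(y_i),\qquad T=\sum_{y_i<c/2}(1-h(y_i)).
\]
Since $w(t)=c^2t\,h(t)$, we have $c^3S\le2D_1$. For $z=t/c\le1/2$ we have
\[
1-h(t)\ge z(2-z)\ge2z(1-z)\ge2zh(t)=2w(t)/c^3,
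\]
so $2D_2\le c^3T$.

If $y_i<c/2$, then $(1-y_i)(c-y_i)\ge15/64$. As $L\le1/64$, these entries add up to at most $1/15$, and (2.5) gives $T\le11/45<1/2$. By (2.4), $np+T-S$ is an integer. Since $T-S<1/2$, it follows that $T-S\le\|np\|$. Therefore $D_2\le D_1+\frac12c^3\|np\|$, and by (2.16),
\[
D\le3\beta^3\|nq\|+\tfrac12c^3\|np\|\le\bigl(6(2+\beta)+2+c\bigr)\delta\le18\,\delta.
\]
This proves (2.13).\done

By (1.7), some list with the given $n,\bar x,m_2,m_3$ attains (1.3) if and only if $np$ and $nq$ are both integers.

For a nonempty class $\mathcal F$ as in Theorem 2.3, let $U_{k,n}$ be the maximum of $m_k$ on $\mathcal F$. Let $U_k$ be the supremum of $\mu_k$ over all distributions on $[m,M]$ with the same first $k-1$ moments. Thus $U_4=U$ when $\lambda>0$.

\head{Theorem 2.7.} For $k\ge2$ and every nonempty class $\mathcal F$,
\begin{equation}
0\le U_k-U_{k,n}\le\frac{(k-1)^{k-1}}{k^k}\cdot\frac{(M-m)^k}{n}. \tag{2.17}
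\end{equation}
No smaller constant is valid for all $n$ and all $\mathcal F$. For $k=4$ the constant is $27/256$.

\head{Proof.} Take $[m,M]=[0,1]$ and call the constant $\kappa$. All node systems in this proof have order $k$ and $1\in E$.

We first show that $G\le\kappa$. Let $u$ lie in the $j$th gap, and put $\alpha=u-\gamma_{j-1}\le u$ and $\beta=\gamma_j-u\le1-u$. Then
\[
\frac{\alpha\beta}{\alpha+\beta}=\Bigl(\frac1\alpha+\frac1\beta\Bigr)^{-1}\le u(1-u).
\]
Each other linear factor of $w(u)$ has modulus at most $u$ or at most $1-u$. So, for some $1\le i\le k-1$,
\[
w(u)\le(\gamma_j-\gamma_{j-1})\,u^i(1-u)^{k-i}\le(\gamma_j-\gamma_{j-1})\,\kappa.
\]
Here we used $u^i(1-u)^{k-i}\le\max\{u^{k-1}(1-u),\,u(1-u)^{k-1}\}\le\kappa$. Summing over the gaps gives $G\le\kappa$.

Let $y\in\mathcal F$ be a maximizer. If $X$ has the same first $k-1$ moments, then for every node system
\[
0\le\mathbb E\,w(X)=w[y]/n+U_{k,n}-\mu_k.
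\]
Hence $n(U_k-U_{k,n})\le w[y]$. Choosing a system for which $y$ is reduced proves (2.17).

In fact,
\begin{equation}
n(U_k-U_{k,n})=\inf_\Gamma w[y]. \tag{2.18}
\end{equation}
To see this, let $\tilde y$ be a maximizer of length $Nn$ with the same first $k-1$ moments. Let $\tilde w$ belong to a system for which $\tilde y$ is reduced. Then
\[
Nn(U_k-U_{k,n})\ge Nn(U_{k,Nn}-U_{k,n})=N\tilde w[y]-\tilde w[\tilde y]\ge N\inf_\Gamma w[y]-\kappa,
\]
and we let $N\to\infty$.

Now fix $0<\varepsilon<1/2$ and a system, with polynomial $w$, whose nodes other than $1$ lie in $[0,\varepsilon]$. Let $y^N$ consist of $u=1-1/k$ and $N$ copies of each double node. It is reduced, so it is a maximizer in its class. Choose a system, with polynomial $w_N$, that comes within $1/N$ of the infimum in (2.18) for $y^N$.

Since $w_N[y^N]\le\kappa+1$, the polynomials $w_N$ tend to zero at the $d$ double nodes of the fixed system. These are distinct and lie outside $E$, so the double nodes of $w_N$ converge to them. Hence
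\[
w_N[y^N]\ge w_N(u)\longrightarrow w(u)\ge(u-\varepsilon)^{k-1}/k.
\]
The last quantity tends to $\kappa$ as $\varepsilon\to0$.\done

For large $n$ it is almost unnecessary to optimize over the nodes.

\head{Theorem 2.8.} Fix a node system $\Gamma$ of order $k\ge2$ with $M\in E$, and a probability distribution $\pi$ on its nodes with all masses positive. Let $n\to\infty$ through values for which some list of length $n$ has the first $k-1$ moments of $\pi$. For these moments,
\begin{equation}
U_{k,n}=U_k-\frac1n\,G\Bigl(n\int H\,d\pi\Bigr)+O(n^{-2}), \tag{2.19}
\end{equation}
where the implied constant depends on $[m,M]$, $\Gamma$ and $\pi$.

\head{Proof.} We first show that $G$ is Lipschitz. Applying (2.8) to the concatenation of two lists shows that $G$ is subadditive. So it suffices to prove $G(\tau)\le C|\tau|$.

Suppose instead that $G(\tau^i)/|\tau^i|\to\infty$. As $G$ is bounded, $\tau^i\to0$. Let $u^i$ correspond to $\tau^i$ as in Theorem 2.2, and pass to a subsequence with $u^i\to u$. Then $u$ is reduced and $H[u]\equiv0$. Thus $w[u]=G(0)=0$, and every $u_j$ is a node. For large $i$ we have $H[u^i]-H[u]=\tau^i$, because the two sides are congruent and both tend to zero.

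The polynomial $w'/Q$ vanishes at no node. Let $\rho$, of degree less than $r$, agree with it at the points $u_1,\dots,u_r$, and let $P$ be a primitive of $Q\rho$. Then $P\in\mathcal V$, and by l'H\^opital's rule $(P(t)-P(u_j))/w(t)\to1$ as $t\to u_j$. Since $P$ is an affine function of $H$, for large $i$ we get
\[
G(\tau^i)=w[u^i]\le2\bigl(P[u^i]-P[u]\bigr)=O(|\tau^i|).
\]
This contradiction proves that $G$ is Lipschitz.

Since $w\ge0$ and $\int w\,d\pi=0$, the distribution $\pi$ attains $U_k$. So a maximizer $y$ of length $n$ satisfies $w[y]=n(U_k-U_{k,n})$, which is bounded by Theorem 2.7. Any weak limit of the empirical distributions of these lists is therefore carried by the nodes. It has the same integrals on $\mathcal V$ as $\pi$, so it equals $\pi$.

The list $y$ is reduced for some nodes $\gamma_0'<\dots<\gamma_r'$ of type $E$, and all but at most $r$ of its entries lie at these nodes. Hence $\varepsilon=\max_j|\gamma_j'-\gamma_j|\to0$, and the multiplicity $n_j$ of $\gamma_j'$ satisfies $n_j/n\to\pi(\{\gamma_j\})>0$. The simple nodes of the two systems coincide. From $n_jw(\gamma_j')\le w[y]$ we get $n\varepsilon^2=O(1)$.

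For a double node $\gamma_j$, put $f(t)=w(t)/(t-\gamma_j)$. This polynomial has degree $k-1$ and vanishes at all the nodes, so $f[y]=0$. Its zero at $\gamma_j$ is simple, and its zeros at the other double nodes are double. Therefore $n_jf(\gamma_j')=O(1+n\varepsilon^2)=O(1)$, and so $\varepsilon=O(1/n)$.

Move each entry of $y$ at $\gamma_j'$ to $\gamma_j$. Move the entry in $(\gamma_{j-1}',\gamma_j')$, if there is one, to the nearest point of $[\gamma_{j-1},\gamma_j]$. The resulting list $z$ is reduced for $\Gamma$. Since $w'$ and $H'$ vanish at the double nodes, the sums of $w$ and of $H$ change by $O(n\varepsilon^2+\varepsilon)=O(1/n)$. As $G$ is Lipschitz,
\[
w[y]=G(H[z])+O(1/n)=G(H[y])+O(1/n).
\]
Finally $H[y]=n\int H\,d\pi$, which gives (2.19).\done

For $k=4$ and fixed moments with $\lambda,p,q>0$, this says that the single choice $\gamma=c$ in (2.11) is optimal up to $O(n^{-2})$. The resulting term $g(c)$ depends on $n$ only through $\{np\}$ and $\{nq\}$.

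\section{Bounds on the spread of a matrix}

Let $A$ be an $n\times n$ matrix with real eigenvalues. Its spread $\operatorname{spd}(A)$ is the distance between the extreme eigenvalues. With $B=A-\frac{\operatorname{tr}A}{n}I$, the eigenvalues have
\begin{equation}
\bar x=\frac{\operatorname{tr}A}{n},\qquad m_k=\frac{\operatorname{tr}B^k}{n}. \tag{3.1}
\end{equation}
Wolkowicz and Styan \cite{WS} used these relations with $k=2$ to locate eigenvalues, and the fourth moment is used in \cite{SKSK,SKSD}. Theorem 2.1 gives a stronger test than (1.3) from the same traces.

\head{Theorem 3.1.} Let $A$ be as above and let $m<M$. Form $\lambda$ from (3.1), suppose that $\lambda>0$, and form $U$ and $\delta$. If
\begin{equation}
\operatorname{tr}B^4>nU-\delta, \tag{3.2}
\end{equation}
then $A$ has an eigenvalue outside $[m,M]$. If in addition $m$ is the least eigenvalue of $A$, then $\operatorname{spd}(A)>M-m$.

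\head{Proof.} If all the eigenvalues were in $[m,M]$, then (3.2) would contradict (2.2).\done

\head{Example.} Let $A$ be the Laplacian matrix of the cycle on six vertices. Its least eigenvalue is $m=0$, and $\bar x=2$, $m_2=2$, $m_3=0$, $m_4=6$. For $M=2+b$ with $b>1$ we have $U=4b-2(b-2)^2/(b-1)$. So (1.3) is equivalent to $b^2-b-1\ge0$, and it gives
\[
\operatorname{spd}(A)\ge(5+\sqrt5)/2=3.618\ldots.
\]
For $M=11/3$ we find $nU=38$, $c=3/2$ and $nq=324/143$, whence $\delta>2.8$. Since $\operatorname{tr}B^4=36$, Theorem 3.1 gives $\operatorname{spd}(A)>11/3=3.666\ldots$. The true spread is $4$.

\section{Bounds for the span of a polynomial}

Let
\begin{equation}
f(x)=x^n+a_2x^{n-2}+a_3x^{n-3}+\dots+a_n,\qquad n\ge4, \tag{4.1}
\end{equation}
have only real roots. Its span $\operatorname{spn}(f)$ is the distance between the extreme roots. As in \cite{SKSK}, Newton's identities give the moments of the roots:
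\begin{equation}
\bar x=0,\qquad m_2=-\frac{2a_2}{n},\qquad m_3=-\frac{3a_3}{n},\qquad m_4=\frac{2a_2^2-4a_4}{n}. \tag{4.2}
\end{equation}

\head{Theorem 4.1.} Suppose that the roots of (4.1) lie in $[m,M]$ and are not all endpoints. With $U$ and $\delta$ formed from (4.2),
\begin{equation}
a_4\ge\frac{a_2^2}{2}-\frac{nU}{4}+\frac{\delta}{4}. \tag{4.3}
\end{equation}
Some polynomial of the form (4.1), with the same $n,a_2,a_3$ and all roots in $[m,M]$, satisfies the reverse inequality with $18\delta$ in place of $\delta$.

\head{Proof.} Substitute (4.2) in (1.7).\done

The next example assumes nothing about the position of the roots.

\head{Example.} Let $f(x)=x^6-6x^4+6x^2+a_5x+a_6$ have only real roots, as it does for $a_5=a_6=0$. Here $m_2=2$, $m_3=0$ and $m_4=8$. The distribution with masses $\frac14,\frac12,\frac14$ at $-2,0,2$ has the same moments. So no inequality in these moments that holds for all distributions can give more than $\operatorname{spn}(f)\ge4$. We show that $\operatorname{spn}(f)>4.04$.

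Suppose that the roots lie in $[t-\ell,t+\ell]$ with $\ell=2.02$. By reflection we may take $t\ge0$. The roots are not all endpoints, since two values with $m_3=0$ would give $m_4=m_2^2$. Thus $\lambda=\ell^2-t^2-2>0$ and
\[
8\le U=2(\ell^2-t^2)-\frac{16t^2}{\lambda}\le8.1608-9t^2.
\]
It follows that $n(U-m_4)<1$ and $t\le0.134$, and that $c=4t/\lambda$ lies in $[t,0.26]$. Then
\[
np=\frac{6\,\bigl(2+(\ell+t)c\bigr)}{2\ell\,(\ell+c-t)}
\]
lies between $1.3$ and $1.9$, so $\psi(np)\ge0.09$. Since $c-m\ge R/2$, (1.6) gives $\delta\ge0.09\,R^4/20>1$. This contradicts (2.2).

\end{document}
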